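\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\bm}{\boldsymbol}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Near/Far-Field Channel Representation For ELAAs:\\ The Optimal Order of Block Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user of an extremely large-scale antenna array (ELAA) may lie in its near field, where one propagation path spreads over many Fourier beams. Wang, Fang, Duan and Li showed, under the Fresnel approximation, that a chirped Fourier matrix represents such a path with $O(\sqrt N)$ significant coefficients, where $N$ is the number of antennas. In this paper we determine the best possible order, for exact spherical waves. We construct a unitary matrix with a fast transform in which every path beyond the Fresnel distance is within $\epsilon$ of a block-sparse vector with $O(N^{1/4}\sqrt{\ln(1/\epsilon)})$ nonzero entries. We prove that no unitary matrix does better in either $N$ or $\epsilon$. Both statements hold from $\epsilon=1/2$ down to any fixed negative power of $N$. At high accuracy the converse holds for every square dictionary, however ill-conditioned, and the optimal sparsity of $L$-path channels has order $\min\{N,LN^{1/4}\sqrt{\ln N}\}$. The converses follow from an uncertainty principle for beam patterns observed at two ranges. As an application, a convex program estimates the channel from $O(LN^{1/4}\sqrt{\ln N})$ pilots, with no grid or separation assumption.
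\end{abstract}

\section{Introduction}
Large apertures and short wavelengths move the boundary of the far field well into the service area of a base station (BS). A millimeter wave or terahertz channel may therefore contain both planar and spherical wavefronts. Estimating it by least squares takes one pilot per antenna. Compressed sensing takes far fewer, provided that one has a dictionary in which the channel is sparse.

In the far field the usual dictionary is the discrete Fourier transform (DFT). For the near field, Cui and Dai~\cite{CD} sample both angle and distance, which gives a redundant dictionary with correlated atoms. Gridless formulations have also been developed~\cite{DFS}. Another line of work divides the array into subarrays on which the wave is nearly planar~\cite{CYH}, recently with overlaps and Gaussian tapers for localization~\cite{Lv}.

The closest work is that of Wang, Fang, Duan and Li~\cite{WFDL}. They multiply the DFT matrix by a fixed chirp, so that it remains unitary. After approximating the phase by a quadratic and the resulting sums by Fresnel integrals, they find that a path has $O(1/\delta+\sqrt N)$ coefficients of magnitude at least $\delta$. They then derive a block restricted isometry property (RIP) with $O(\sqrt N)$ pilots. Later work carries this dictionary over to planar arrays~\cite{CWLC,WWL}. For far-field channels, the choice of a unitary transform has been studied under an $\ell^4$ criterion~\cite{TS}. We know of no earlier bound below $\sqrt N$ for a unitary near-field dictionary, and of no lower bound valid for all such dictionaries.

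In this paper we lower the exponent from $1/2$ to $1/4$, remove both approximations, and prove matching converses. Let $K(\bm D,L,\epsilon)$ be the number of columns of $\bm D$ needed to represent every $L$-path channel to accuracy $\epsilon$ (Definition~\ref{defK}). For every fixed $A>0$ and all large $N$, we prove
\begin{align}
\min_{\bm D\ \text{unitary}}K(\bm D,1,\epsilon)&\asymp N^{1/4}\sqrt{\ln(1/\epsilon)},
&&N^{-A}\le\epsilon\le 1/2,\label{law1}\\
\min_{\bm D\in\mathbb C^{N\times N}}K(\bm D,L,\epsilon)&\asymp\min\{N,\,LN^{1/4}\sqrt{\ln N}\},
&&N^{-A}\le\epsilon\le N^{-3/5}/L.\label{law2}
\end{align}
The implied constants depend only on $A$, and explicit unitary matrices attain both orders.

The subarray picture already suggests the exponent $1/4$, since a wave from the Fresnel distance is nearly planar over $N^{3/4}$ antennas. To obtain \eqref{law1} and \eqref{law2} one must also control leakage at the right rate, keep exact orthogonality on a finite array, and rule out all other dictionaries. Our construction uses the local cosine bases of Coifman and Meyer~\cite{CM}, in Wickerhauser's folding form~\cite{Wi}, with the frequency response of a Daubechies filter~\cite{Da} as the taper. Local cosines were used to compress oscillatory kernels in~\cite{BCG}, and we treat the ends of the array by a dyadic decomposition as in~\cite{Is}. The converses start from Nazarov's uncertainty principle~\cite{Na}, whose connection with quadratic-phase propagation is known from the Schr\"odinger equation~\cite{WWZ}. We transfer it to a discrete array with spherical phases, where the cubic phase term is not negligible.

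Section~\ref{s2} sets up the model. Section~\ref{s3} presents the dictionary, its sparsity and the converses. Section~\ref{s4} treats channel estimation, and Section~\ref{s5} concludes. Proofs are in the appendices. The letters $c,C$ denote positive absolute constants that may change from line to line, and $N$ is assumed to exceed an absolute constant. We write $|S|$ for the Lebesgue measure of a set $S$.

\section{System Model and Problem Formulation}\label{s2}
\subsection{System Model}
We use the downlink model of~\cite{WFDL}. The BS has a uniform linear array of $N$ antennas at half-wavelength spacing. After $T$ pilots, a single-antenna user has observed
\begin{align}
\bm y=\bm F\bm h+\bm n,
\end{align}
where $\bm F\in\mathbb C^{T\times N}$ contains the precoders, $\bm h$ is the channel and $\bm n$ is noise.

\subsection{Channel Model}
Lengths are measured in half wavelengths. A path with angle $\theta$ and distance $r$ has the unit-norm steering vector
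\begin{align}
\bm a(s,r)=N^{-1/2}\big[e^{j\psi(n)}\big]_{n=0}^{N-1},\qquad
\psi(z)=-\pi\big(\sqrt{r^2+z^2-2rsz}-r\big),
\end{align}
where $s=\sin\theta\in[-1,1]$. We include the far-field limit $r=\infty$, for which $\psi(z)=\pi sz$. The channel is
\begin{align}
\bm h=\sum_{l=0}^{L-1}g_l\,\bm a(s_l,r_l).\label{chan}
\end{align}
As in~\cite{WFDL}, all paths lie beyond the Fresnel distance:
\begin{itemize}
\item[A1] $r_l>F_r\triangleq0.62\sqrt{(N-1)^3/2}$ for every $l$.
\end{itemize}
In particular, every $r\ge N^{3/2}/2$ is allowed.

\begin{definition}\label{defK}
For $\bm D\in\mathbb C^{N\times N}$, let $K(\bm D,L,\epsilon)$ be the least $K$ with the following property: for every channel \eqref{chan} satisfying A1, some $\bm\beta$ with at most $K$ nonzero entries obeys $\|\bm h-\bm D\bm\beta\|_2\le\epsilon\|\bm g\|_1$. If there is no such $K$, the value is $\infty$.
\end{definition}

The approximation condition is closed, so including $r=\infty$ does not affect this number. We bound the total error because a unit vector has at most $\delta^{-2}$ entries above a fixed threshold $\delta$ in any orthonormal basis. Remark~\ref{rem1} translates our results into threshold counts.

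\section{Block-Sparsity Representation and Analysis}\label{s3}
We first recall the lapped cosine transform. A \emph{profile} is a function $q:[-1,1]\to\mathbb C$ with $|q(t)|^2+|q(-t)|^2=1$. Let $J_1,\dots,J_Q$ be adjacent intervals of integers, where $J_i$ has $2d_i$ elements and half-integer midpoint $\nu_i$. To \emph{fold} a vector $\bm x$ on $J_i$, apply
\begin{align}
\begin{bmatrix}x(\nu_i+t)\\x(\nu_i-t)\end{bmatrix}\mapsto
\begin{bmatrix}q(t/d_i)&q(-t/d_i)\\-\overline{q(-t/d_i)}&\overline{q(t/d_i)}\end{bmatrix}
\begin{bmatrix}x(\nu_i+t)\\x(\nu_i-t)\end{bmatrix}\label{fold}
\end{align}
for $t=\frac12,\frac32,\dots,d_i-\frac12$. For $i<Q$, the $w_i=d_i+d_{i+1}$ integers between $\nu_i$ and $\nu_{i+1}$ form a \emph{core}. The transform folds on every $J_i$ and then applies the orthogonal type-IV cosine transform on every core. Each step is unitary. The cosines are even about $\nu_i$ and odd about $\nu_{i+1}$, so the outputs on core $i$ are
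\begin{align}
\sqrt{\frac2{w_i}}\sum_nG_i(n)\,x(n)\cos\frac{\pi(k+\frac12)(n-\nu_i)}{w_i},\qquad0\le k<w_i.\label{coef}
\end{align}
Here $G_i(n)=q((n-\nu_i)/d_i)$ on $J_i$, $G_i(n)=\overline{q((\nu_{i+1}-n)/d_{i+1})}$ on $J_{i+1}$, and $G_i=0$ elsewhere.

For each integer $p\ge1$, Daubechies~\cite{Da} constructed $m(\omega)=\sum_{k=0}^{2p-1}m_ke^{-jk\omega}$ with real coefficients, a zero of order $p$ at $\pi$, and $|m(\omega)|^2+|m(\omega+\pi)|^2=1$. Since $m(-\omega)=\overline{m(\omega)}$, both
\begin{align}
q_1(t)=m\big(\pi(t-1)/2\big),\qquad q_2(t)=\sin\big(\tfrac\pi2|q_1(t)|^2\big)
\end{align}
are profiles. Given a smallest distance $r_{\min}\ge6N$, put
\begin{align}
w=2\big\lfloor\tfrac12\min\{N,\sqrt{p\,r_{\min}}\}\big\rfloor.
\end{align}
The dictionary $\bm U$ is defined by letting $\bm U^H$ perform two stages.

\emph{Stage 1.} Apply the lapped transform with profile $q_1$ to the first $Q=\lfloor N/w\rfloor$ intervals of length $w$. Three \emph{end segments} lie outside the cores: the left half of $J_1$, the right half of $J_Q$, and the last $N-Qw$ entries.

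\emph{Stage 2.} For each end segment of length $M\ge6$, choose the integer $k\ge1$ with $5\cdot2^k-4\le M<10\cdot2^k-4$. Tile the segment, except possibly its last entry, by intervals of lengths
\[
2,4,\dots,2^k,\ M',\ 2^k,\dots,4,2,
\]
where $M'\in[2^k,6\cdot2^k)$ is even. Apply the lapped transform with profile $q_2$ to these intervals.

The matrix $\bm U$ is exactly unitary, and fast cosine transforms apply it in $O(N\ln N)$ operations. Stage 1 has at most $N/w$ cores and Stage 2 has $O(\ln N)$. The cores are disjoint, and at most 15 entries lie in no core.

\subsection{Coherence Between Atoms and Steering Vectors}
On each core, the coefficients of a spherical wave concentrate around one index.

\begin{proposition}\label{p1}
Let $s\in[-1,1]$ and $r\ge r_{\min}$, and let $\alpha_{i,k}$ be the entries of $\bm U^H\bm a(s,r)$ on core $i$. Put $H_i=C_0p$ in Stage 1 and $H_i=C_0p^2$ in Stage 2, where $C_0\ge1$ is a suitable absolute constant. For each core there is a real number $k_i$ such that
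\begin{align}
|\alpha_{i,k}|\le C\sqrt{\frac{w_i}N}\left(\frac{H_i}{2|k-k_i|}\right)^{p}\qquad\text{if }|k-k_i|\ge H_i.
\end{align}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{a1}.\end{IEEEproof}

We next limit how selective an arbitrary atom can be. Put $W=N^{-3/10}$, and call $s_0$ \emph{interior} if $1-s_0^2\ge4W$. For interior $s_0$ define
\[
I=[s_0-W,s_0+W],\qquad I'=[s_0-W/2,s_0+W/2],\qquad\mu=\frac{N^{3/2}}{1-s_0^2}.
\]
Then $I\subset[-1,1]$, and on $I$ we have
\begin{align}
\tfrac12\le\frac{1-s^2}{1-s_0^2}\le\tfrac32.\label{ratio}
\end{align}
Hence $\bm a_0(s)=\bm a(s,\infty)$ and $\bm a_1(s)=\bm a(s,(1-s^2)\mu)$ both satisfy A1 for $s\in I$. In the terminology of~\cite{WFDL}, $\bm a_1$ has effective distance $\mu$. For a function $P$, write $\|P\|_E^2=\frac N2\int_E|P(s)|^2ds$. Parseval's identity gives $\|\bm u^H\bm a_0\|_{[-1,1]}=\|\bm u\|_2$.

\begin{proposition}\label{p2}
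Let $s_0$ be interior, let $\bm u\in\mathbb C^N$ be a unit vector, and put $P_t(s)=\bm u^H\bm a_t(s)$ for $t=0,1$. For every measurable $S\subset I$,
\begin{align}
\|P_0\|_{I'}^2\le Ce^{C\mu|S|^2}\Big(\|P_0\|_{I\setminus S}^2+\|P_1\|_{I\setminus S}^2+N^{-2/5}\Big).\label{up}
\end{align}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{a2}.\end{IEEEproof}

Thus a beam cannot be confined to a small set of angles at both ranges. The set need not be an interval, which matters because an arbitrary atom may have many lobes. Combining all sectors gives the following statement.

\begin{proposition}\label{p3}
There is a random steering vector $\bm a$ satisfying A1 such that, for every unit vector $\bm u\in\mathbb C^N$,
\begin{align}
\Pr\big(|\bm u^H\bm a|>N^{-3/5}\big)\ge cN^{-3/4}\sqrt{\ln N}.\label{hit}
\end{align}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{a3}.\end{IEEEproof}

\subsection{Block-Sparsity of The Hybrid Near/Far-Field Channel}
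Partition the $N$ indices into consecutive \emph{blocks} of length $p$, the last possibly shorter. This partition does not depend on the channel.

\begin{theorem}\label{t1}
Let $r_{\min}\ge6N$, $0<\epsilon\le1/2$ and $\ell=\ln(1/\epsilon)$. There are positive integers $p\in[\ell,C\ell]$ and $\varrho$ with
\begin{align}
p\varrho\le C\Big(N\sqrt{\ell/r_{\min}}+\ell^2\ln N\Big)\label{count}
\end{align}
such that, for all $s\in[-1,1]$ and $r\ge r_{\min}$, the entries of $\bm U^H\bm a(s,r)$ outside some set of at most $\varrho$ blocks have Euclidean norm at most $\epsilon$. In particular, for $r_{\min}=F_r$,
\begin{align}
K(\bm U,L,\epsilon)\le\min\Big\{N,\ CL\big(N^{1/4}\sqrt\ell+\ell^2\ln N\big)\Big\}.\label{upper}
\end{align}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{a4}.\end{IEEEproof}

The bound \eqref{count} also covers distances well inside the Fresnel distance, down to about six apertures.

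\subsection{Optimality of The Representation}
\subsubsection{Case of unitary dictionaries}
The first converse holds at every accuracy and imposes no block structure.

\begin{theorem}\label{t2}
For every unitary $\bm D$ and every $0<\epsilon\le1/2$,
\begin{align}
K(\bm D,1,\epsilon)\ge cN^{1/4}\sqrt{\min\{\ln(1/\epsilon),\ln N\}}.
\end{align}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{a5}.\end{IEEEproof}

\subsubsection{Case of arbitrary square dictionaries}
A nonorthogonal dictionary could use cancellation between large coefficients. At high accuracy this gains at most a constant factor.

\begin{theorem}\label{t3}
For every $\bm D\in\mathbb C^{N\times N}$, $L\ge1$ and $0<\epsilon\le N^{-3/5}/L$,
\begin{align}
K(\bm D,L,\epsilon)\ge c\min\{N,\ LN^{1/4}\sqrt{\ln N}\}.
\end{align}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{a6}.\end{IEEEproof}

\subsubsection{Analysis}
If $\epsilon\ge N^{-A}$, then $\ell\le A\ln N$, and the term $\ell^2\ln N$ in \eqref{upper} is of lower order. Theorems~\ref{t1} and~\ref{t2} therefore give \eqref{law1}, and Theorems~\ref{t1} and~\ref{t3} give \eqref{law2}. At fixed accuracy, the optimal fraction of nonzero entries in a unitary representation of a path has order $N^{-3/4}$.

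\begin{remark}\label{rem1}
Let $N^{-A}\le\delta\le1$. Theorem~\ref{t1} with $\epsilon=\delta/2$ shows that a path has $O(N^{1/4}\sqrt{\ln(2/\delta)})$ coefficients of magnitude at least $\delta$, against $O(1/\delta+\sqrt N)$ in~\cite{WFDL}. For $\delta\le N^{-3/5}$ this count is optimal too, as one sees by summing \eqref{hit} over the columns of any unitary matrix.
\end{remark}

\begin{remark}
A change of dictionary is necessary. The matrix $\bm D_\mu$ of~\cite{WFDL} is a DFT matrix with row $n$ multiplied by $e^{-j\pi n^2/(2\mu)}$, where $\mu\ge F_r$. Take $s=0$, and choose $r\in\{N^{3/2},\infty\}$ with $|1/r-1/\mu|\ge N^{-3/2}/2$. The phase in each entry of $\bm D_\mu^H\bm a(0,r)$ has second derivative of order $N^{-3/2}$. By \eqref{vdc} below, all entries are $O(N^{-1/4})$. Hence $K(\bm D_\mu,1,1/2)\ge c\sqrt N$.
\end{remark}

\section{Channel Estimation and RIP Condition Analysis}\label{s4}
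\subsection{Channel Estimation}
Fix $A\ge1$, and take $\bm U,p,\varrho$ from Theorem~\ref{t1} with $r_{\min}=F_r$ and $\epsilon=N^{-A-1}$. Let $\|\bm\beta\|_{2,1}$ be the sum of the Euclidean norms of the blocks of $\bm\beta$. Given a noise bound $\eta$, estimate the channel by $\hat{\bm h}=\bm U\hat{\bm\beta}$, where $\hat{\bm\beta}$ solves the convex program
\begin{align}
\min_{\bm\beta}\|\bm\beta\|_{2,1}\quad\text{subject to}\quad\|\bm y-\bm F\bm U\bm\beta\|_2\le\eta.\label{prog}
\end{align}

\subsection{Block-RIP Condition}
\begin{definition}[\cite{EM}]
A matrix $\bm\Psi$ has the block RIP of order $k$ with constant $\xi$ if $\big|\|\bm\Psi\bm\beta\|_2^2-\|\bm\beta\|_2^2\big|\le\xi\|\bm\beta\|_2^2$ for every $\bm\beta$ supported on at most $k$ blocks.
\end{definition}

\begin{theorem}\label{t4}
Let $\bm F$ have independent $\mathbb{CN}(0,1/N)$ entries, and let $\kappa>0$. There is $C_A$, depending only on $A$, such that if
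\begin{align}
T\ge C_ALN^{1/4}\sqrt{\ln N}+C\kappa,
\end{align}
the following holds with probability at least $1-e^{-\kappa}$. The matrix $\bm\Psi=\sqrt{N/T}\,\bm F\bm U$ has the block RIP of order $2L\varrho$ with constant $1/3$. Moreover, for all $L$-path channels satisfying A1 and all $\|\bm n\|_2\le\eta$,
\begin{align}
\|\hat{\bm h}-\bm h\|_2\le C\big(\sqrt{N/T}\,\eta+N^{-A}\|\bm g\|_1\big).
\end{align}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{a7}.\end{IEEEproof}

For fixed $L$ this improves the $O(\sqrt N)$ pilot count of~\cite[Theorem 3]{WFDL}, and the error bound accounts for all discarded coefficients. We do not claim that this count is optimal among all estimators. Random embeddings of manifolds~\cite{BW} indicate that a nonconvex search over the path parameters can use fewer pilots.

\section{Conclusions}\label{s5}
We determined the optimal order of sparsity of spherical-wave channels in a unitary dictionary, jointly in the array size and the accuracy. At high accuracy the same construction is optimal among all square dictionaries, for any number of paths. These are results on orders of growth. The constants in the proofs are large and we report no simulations, so we make no claim about a particular array size. The converses do not cover redundant dictionaries such as that of~\cite{CD}, and the upper and lower bounds need not match when $\epsilon$ is smaller than every power of $N$.

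\appendices

\section{Proof of Proposition~\ref{p1}}\label{a1}
\subsection{Summation by Parts}
Let $f\in C^{p-1}(\mathbb R)$ be piecewise $C^p$ and supported on $[\nu_i-d_i,\nu_{i+1}+d_{i+1}]$. Suppose $|f^{(p)}|\le(H/w_i)^p$ with $H\ge p$. For $|\omega|\le\pi$, put $k_i=w_i|\omega|/\pi-\frac12$ and $\xi_k=\pi(k+\frac12)/w_i$. We claim that
\begin{align}
\Big|\sum_nf(n)e^{j(\omega\pm\xi_k)n}\Big|\le3w_i\left(\frac H{2|k-k_i|}\right)^p\label{sbp}
\end{align}
whenever $0\le k<w_i$ and $|k-k_i|\ge H$.

These conditions force $w_i>p$. The $p$th difference of the sequence $f(n)$ thus has at most $2w_i+p\le3w_i$ nonzero terms, each bounded by $(H/w_i)^p$. Since $|\omega|$ and $\xi_k$ lie in $[0,\pi]$, the distance from $\omega\pm\xi_k$ to $2\pi\mathbb Z$ is at least $\big||\omega|-\xi_k\big|$. Hence $|1-e^{j(\omega\pm\xi_k)}|\ge2|k-k_i|/w_i$. Summing by parts $p$ times proves \eqref{sbp}.

\subsection{Analytic Bounds}
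Write $s=\cos\vartheta$. Then $r^2+z^2-2rsz=(r-ze^{j\vartheta})(r-ze^{-j\vartheta})$. So $\psi$ is analytic on $|z|\le r/2$, and there
\[
|\psi''(z)|=\frac{\pi r^2(1-s^2)}{|r^2+z^2-2rsz|^{3/2}}\le\frac{8\pi}r.
\]
For $t_0\in[0,N]$, put $\omega=\psi'(t_0)\in[-\pi,\pi]$ and $B(z)=e^{j(\psi(z)-\omega z)}$. The disc $|z-t_0|\le2w$ lies in $|z|\le3N\le r/2$. On this disc Taylor's formula gives
\begin{align}
|B(z)|\le e^{16\pi w^2/r}\le e^{16\pi p}.\label{Bb}
\end{align}
This also holds for $r=\infty$. Since $|m|\le1$ on the real line, the maximum principle gives
\begin{align}
|m(z)|\le e^{2p|\operatorname{Im}z|}.\label{mb}
\end{align}

\subsection{Stage 1}
Take $t_0=\nu_i+w/2$. Because $m(-\omega)=\overline{m(\omega)}$, the two halves of the window combine into the single expression $G_i(t)=m(\pi(t-t_0)/w)$ on $|t-t_0|\le w$. It vanishes to order $p$ at both ends. Thus $f=G_iB$, extended by zero, is $C^{p-1}$. By \eqref{Bb}, \eqref{mb} and Cauchy's estimate on discs of radius $w$,
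\[
|f^{(p)}|\le p!\,e^{18\pi p}w^{-p}\le(C_0p/w)^p.
\]
Write the cosine in \eqref{coef} as two exponentials and apply \eqref{sbp}.

\subsection{Stage 2}
Let $t_0$ be the midpoint of the Stage 1 interval containing the end segment, or the midpoint of the segment if it was not folded. By \eqref{fold}, the input to Stage 2 on this segment has the form
\[
N^{-1/2}\big(B_+(n)e^{j\omega n}+B_-(n)e^{-j\omega n}\big).
\]
In the unfolded case $B_+=B$ and $B_-=0$. Otherwise $B_+(z)$ and $B_-(z)$ are $B(z)$ and $B(2t_0-z)$, each multiplied by a unimodular constant and by a factor $m(\pm\pi(z-t_0)/w\pm\pi/2)$. In all cases they are analytic and bounded by $e^{Cp}$ on $|z-t_0|\le2w$.

Replacing $|m(\omega)|^2$ by $m(\omega)m(-\omega)$ extends $q_2$ to an entire function. By \eqref{mb}, it is bounded by $C$ on $|\operatorname{Im}t|\le1/p$. Also, $q_2$ vanishes to order at least $2p$ at $-1$, and $1-q_2$ does so at $1$. Therefore $f=G_iB_\pm$ is $C^{p-1}$ and consists of two analytic pieces. Neighboring interval lengths differ by a factor of at most 6, so $d_i,d_{i+1}\ge w_i/7$. Cauchy's estimate for each piece, on discs of radius $w_i/(7p)$, gives
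\[
|f^{(p)}|\le p!\,e^{Cp}(7p/w_i)^p\le(C_0p^2/w_i)^p.
\]
Apply \eqref{sbp} to both terms. They have the same $k_i$, which completes the proof.

\section{Proof of Proposition~\ref{p2}}\label{a2}
Write $\hat v(x)=\int v(y)e^{jxy}dy$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. Nazarov's theorem~\cite{Na} (see also~\cite{Ja}) states that, for all $\varphi\in L^2(\mathbb R)$ and all sets $E,\Sigma$ of finite measure,
\begin{align}
\|\varphi\|\le Ce^{C|E||\Sigma|}\big(\|\varphi\|_{L^2(\mathbb R\setminus E)}+\|\hat\varphi\|_{L^2(\mathbb R\setminus\Sigma)}\big).\label{naz}
\end{align}
The next lemma removes a cubic phase. Its proof uses local analyticity in the manner of Kovrijkine~\cite{Ko}.

\begin{lemma}\label{lem}
There is an absolute $\sigma\in(0,1)$ with the following property. Let $v\in L^2$ be supported on $[-2,2]$ and let $\gamma\in[-1,1]$. Let $f$ and $\tilde f$ be the Fourier transforms of $v$ and $e^{j\gamma y^3}v$. For each set $E$ of finite measure there is a set $E'$ with $|E'|\le2|E|$ and
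\[
\|\tilde f\|_{L^2(\mathbb R\setminus E')}\le C\|f\|_{L^2(\mathbb R\setminus E)}^\sigma\|f\|^{1-\sigma}.
\]
\end{lemma}
\begin{IEEEproof}
Tile $\mathbb R$ by closed unit intervals $J$, and let $E'$ be the union of those with $|E\cap J|>1/2$. Put
\[
\eta_J=\|f\|_{L^2(J\setminus E)},\qquad M_J^2=\sum_{k\ge0}16^{-k}\sup_J|f^{(k)}|^2.
\]
Then $\eta_J\le M_J$, and $|f^{(k)}|\le4^kM_J$ on $J$. The inequalities $\sup_J|\varphi|^2\le2\int_J(|\varphi|^2+|\varphi'|^2)$ and $\|f^{(k)}\|\le2^k\|f\|$ give $\sum_JM_J^2\le C\|f\|^2$.

Fix $J$ with $|E\cap J|\le1/2$, a point $x\in J$ and an integer $k\ge1$. The function $f$ is entire. On the complex disc $|z-x|\le1$, it differs from its Taylor polynomial of degree $k-1$ at $x$ by at most $e^44^kM_J/k!$. By Chebyshev's inequality, the closed set $\{t\in J:|f(t)|\le2\eta_J\}$ has measure at least $1/4$. It therefore contains $k$ points with gaps of at least $1/(4k)$. On the disc, the moduli of the Lagrange polynomials for these points sum to at most
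\[
\sum_{i=1}^k\frac{(8k)^{k-1}}{(i-1)!\,(k-i)!}\le(16e)^k.
\]
Interpolating the Taylor polynomial gives, with an absolute $C_2>1$,
\[
\sup_{|z-x|\le1}|f(z)|\le C_2^k(\eta_J+M_J/k!)\le C_2^k\eta_J+C2^{-k}M_J.
\]
Choose the least $k\ge1$ with $(2C_2)^k\eta_J\ge M_J$, or let $k\to\infty$ if $\eta_J=0$. The supremum is then at most $C\eta_J^{4\sigma}M_J^{1-4\sigma}$, where $4\sigma=\ln2/\ln(2C_2)$.

Cauchy's estimate now gives $|f^{(i)}(x)|\le C\,i!\,\eta_J^{4\sigma}M_J^{1-4\sigma}$ for all $i\ge0$. Take the geometric mean of this bound and $4^iM_J$, with weights $1/4$ and $3/4$:
\[
|f^{(i)}(x)|\le C4^i(i!)^{1/4}\eta_J^\sigma M_J^{1-\sigma}.
\]
Expanding $e^{j\gamma y^3}$ in its power series, we obtain
\[
|\tilde f(x)|\le\sum_{i\ge0}\frac{|f^{(3i)}(x)|}{i!}\le C\eta_J^\sigma M_J^{1-\sigma}.
\]
The series converges because $(3i)!\le27^i(i!)^3$. Square, integrate over $J$, and sum over these $J$ by H\"older's inequality.
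\end{IEEEproof}

\subsection{Reduction to a Cubic Phase}
For $0\le n/r\le1/2$, Taylor's formula gives
\begin{align}
\psi(n)=\pi sn-\frac{\pi(1-s^2)n^2}{2r}-\frac{\pi s(1-s^2)n^3}{2r^2}+\frac{n^4}{r^3}R(s,n/r),\label{tay}
\end{align}
where $R$ is a fixed smooth function on $[-1,1]\times[0,1/2]$. Substitute $r=r(s)=(1-s^2)\mu$ and $y_n=n/N$. The quadratic and cubic terms become $-by_n^2-\gamma(s)y_n^3$, where
\[
b=\frac{\pi N^2}{2\mu}\le\frac\pi2\sqrt N,\qquad\gamma(s)=\frac{\pi s(1-s_0^2)^2}{2(1-s^2)}.
\]
We have $|\gamma(s_0)|\le1$. By \eqref{ratio}, $|\gamma'|\le4\pi$ and $|r'/r|\le1/W$ on $I$. So the last term of \eqref{tay} is $O(N^{-1/2})$, and its derivative in $s$ is $O(N^{-1/2}/W)=O(1)$. With $\phi(y)=by^2+\gamma(s_0)y^3$, it follows that
\[
e^{j\psi(n)}=e^{j\pi sn-j\phi(y_n)}(1+e_n(s)),\qquad|e_n(s_0)|\le CN^{-1/2},\quad\sup_I|e_n'|\le C.
\]
Define $\tilde P(s)=N^{-1/2}\sum_n\bar u_ne^{j\pi sn-j\phi(y_n)}$. Writing $e_n(s)=e_n(s_0)+\int_{s_0}^se_n'(t)dt$, we find
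\[
\sqrt N\,|P_1(s)-\tilde P(s)|\le\Big|\sum_n\bar u_ne_n(s_0)e^{j\pi sn-j\phi(y_n)}\Big|+\int_I\Big|\sum_n\bar u_ne_n'(t)e^{j\pi sn-j\phi(y_n)}\Big|dt.
\]
Minkowski's inequality and Parseval's identity in $s$ yield
\begin{align}
\|P_1-\tilde P\|_I\le C(N^{-1/2}+W)\le CN^{-1/5}.\label{e1}
\end{align}

\subsection{Passage to The Real Line}
Use the variable $x=\pi N(s-s_0)$. Then $I$ becomes $[-X,X]$ with $X=\pi N^{7/10}$, and $S$ becomes a set $E$ with $|E|=\pi N|S|$. Also $dx=2\pi\cdot\frac N2ds$. With $c_n=N^{-1/2}\bar u_ne^{j\pi s_0n}$, we have
\[
P_0=\sum_nc_ne^{jxy_n},\qquad\tilde P=\sum_nc_ne^{-j\phi(y_n)}e^{jxy_n},\qquad\sum_n|c_n|^2=1/N.
\]
Fix a smooth $\chi$ with $0\le\chi\le1$, supported on $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Write $\chi=\hat\Gamma$ with $\Gamma$ a Schwartz function, and put
\[
v_0(y)=\sum_nc_nX\,\Gamma(X(y-y_n)),\qquad v=v_0\mathbf 1_{[-2,2]}.
\]
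Let $\zeta$ be either $\mathbf 1_{[-2,2]}$ or $e^{-j\phi}\mathbf 1_{[-2,2]}$. Since $y_n\in[0,1]$, we have $|\zeta(y)-\zeta(y_n)|\le C\sqrt N|y-y_n|$ for all real $y$. Therefore
\[
\widehat{\zeta v_0}(x)-\chi(x/X)\sum_nc_n\zeta(y_n)e^{jxy_n}
\]
is the Fourier transform of a function bounded by $C\sqrt N\sum_n|c_n|\,(1+X^2(y-y_n)^2)^{-1}$. The kernel $(1+X^2(y-y_n)^2)^{-1}$ has sum over $n$ at most $CN/X$, and its integral over $y$ is $\pi/X$. By the Cauchy--Schwarz inequality, the function has norm at most $C\sqrt N/X\le CN^{-1/5}$. Hence, with $f=\widehat{e^{-j\phi}v}$,
\begin{align}
\|\hat v-\chi(\cdot/X)P_0\|+\|f-\chi(\cdot/X)\tilde P\|\le CN^{-1/5}.\label{e2}
\end{align}
Let $\eta$ be the larger of $\|\hat v\|_{L^2(\mathbb R\setminus E)}$ and $\|f\|_{L^2(\mathbb R\setminus E)}$. Then $\eta\le\|\hat v\|=\|f\|$. By \eqref{e1} and \eqref{e2},
\begin{align}
\eta\le C\big(\|P_0\|_{I\setminus S}+\|P_1\|_{I\setminus S}+N^{-1/5}\big),\qquad
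\|P_0\|_{I'}\le C\big(\|\hat v\|+N^{-1/5}\big).\label{e3}
\end{align}

\subsection{Application of Nazarov's Theorem}
Apply Lemma~\ref{lem} to $e^{-j\phi}v$ with $\gamma=\gamma(s_0)$. The function $\tilde f=\widehat{e^{-jby^2}v}$ then has norm at most $C\eta^\sigma\|\hat v\|^{1-\sigma}$ outside a set $E'$ with $|E'|\le2|E|$.

Put $\varphi(x)=e^{jx^2/(4b)}\hat v(x)$. The transform of $e^{-jby^2}$ is $\sqrt{\pi/(jb)}\,e^{jx^2/(4b)}$, so the convolution theorem gives
\[
|\tilde f(x)|=(4\pi b)^{-1/2}\,|\hat\varphi(-x/(2b))|.
\]
This identity extends from Schwartz functions to $L^2$ by density. Use \eqref{naz} with $\Sigma=-E'/(2b)$, together with $\eta\le\eta^\sigma\|\hat v\|^{1-\sigma}$. We obtain
\[
\|\hat v\|\le Ce^{C|E|^2/b}\,\eta^\sigma\|\hat v\|^{1-\sigma}.
\]
Since $\sigma$ is absolute, this rearranges to $\|\hat v\|\le Ce^{C|E|^2/b}\eta$ with a larger $C$. Finally $|E|^2/b=2\pi\mu|S|^2$, and \eqref{e3} gives \eqref{up}.

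\section{Proof of Proposition~\ref{p3}}\label{a3}
Let $s_i$ range over the interior integer multiples of $W$, with associated $I_i,I_i',\mu_i$. There are at most $2/W$ of them. The intervals $I_i'$ and the endfire set $E=\{s\in[-1,1]:|s|\ge1-5W\}$ cover $[-1,1]$. By \eqref{ratio},
\[
Z\triangleq\sum_i\frac W{\sqrt{1-s_i^2}}\le\sqrt{\tfrac32}\int_{-1}^1\frac{ds}{\sqrt{1-s^2}}\le4.
\]
With probability $1/2$, let $\bm a=\bm a(s,\infty)$ with $s$ uniform on $E$. Otherwise choose $i$ with probability $W/(Z\sqrt{1-s_i^2})$, choose $s$ uniformly in $I_i$, and let $\bm a$ be $\bm a_0(s)$ or $\bm a_1(s)$ for that sector with equal probability.

Fix a unit vector $\bm u$ and put $\tau=N^{-3/5}$, so that $NW\tau^2=N^{-1/2}$.

Suppose first that $\|P_0\|_E^2\ge1/2$, and let $S=\{s\in E:|P_0(s)|>\tau\}$. Since $|P_0|\le1$ and $|E|=10W$, we have $1/2\le N|S|/2+5N^{-1/2}$. Thus $|S|\ge1/(2N)$. The probability in \eqref{hit} is at least $|S|/(20W)\ge N^{-7/10}/40$, which suffices.

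Otherwise, some $i$ has $\|P_0\|_{I_i'}^2\ge W/4$. Let $S=\{s\in I_i:\max(|P_0(s)|,|P_1(s)|)>\tau\}$. Proposition~\ref{p2} gives
\[
N^{-3/10}/4\le Ce^{C\mu_i|S|^2}\big(2N^{-1/2}+N^{-2/5}\big).
\]
Hence $\mu_i|S|^2\ge c\ln N$, that is, $|S|\ge cN^{-3/4}\sqrt{(1-s_i^2)\ln N}$. The probability in \eqref{hit} is at least
\[
\frac12\cdot\frac W{Z\sqrt{1-s_i^2}}\cdot\frac{|S|}{2W}\cdot\frac12\ge cN^{-3/4}\sqrt{\ln N}.
\]

\section{Proof of Theorem~\ref{t1}}\label{a4}
Keep the entries with $|k-k_i|<H_i$ on each core, and all entries outside the cores. By Proposition~\ref{p1} and $\sum_iw_i\le N$, the discarded energy is at most
\[
C\sum_i\frac{w_i}N\,4^{-p}\sum_{t\ge0}\Big(\frac{H_i}{H_i+t}\Big)^{2p}\le Cp^24^{-p}\le C_1^22^{-p}
\]
for an absolute $C_1\ge1$. Choose $p=\lceil2\log_2(C_1/\epsilon)\rceil$. Then this energy is at most $\epsilon^2$, and $\ell\le p\le C\ell$.

The entries kept on a core are consecutive. They meet $O(1)$ blocks in Stage 1 and $O(p)$ blocks in Stage 2. We may therefore take $\varrho\le C(N/w+p\ln N)$. Since $w\ge\frac12\min\{N,\sqrt{p\,r_{\min}}\}$, this proves \eqref{count}. For \eqref{upper}, note that $F_r\ge6N$ and $F_r\ge cN^{3/2}$ for large $N$. Add the approximations of the $L$ paths and use the triangle inequality. The bound $N$ holds because $\bm U$ is invertible.

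\section{Proof of Theorem~\ref{t2}}\label{a5}
Let $\bm u_1,\dots,\bm u_N$ be the columns of $\bm D$, and put $K=K(\bm D,1,\epsilon)$. A best $K$-term approximation keeps the $K$ largest coefficients.

\subsection{Dependence on The Accuracy}
Take $s_0=0$, so that $\mu=N^{3/2}$, and write $P_{t,i}=\bm u_i^H\bm a_t$. Let $S_i$ be the set of $s\in I$ for which $i$ indexes one of the $K$ largest coefficients of $\bm a_0(s)$ or of $\bm a_1(s)$. Ties are broken by index, so $S_i$ is measurable. Then
\[
\sum_i|S_i|\le4KW,\qquad\sum_i\|P_{t,i}\|_{I\setminus S_i}^2\le NW\epsilon^2,\qquad\sum_i\|P_{0,i}\|_{I'}^2=NW/2.
\]
At most $NW/4$ indices have $|S_i|>16K/N$, and each contributes at most one to the last sum. Sum \eqref{up} over the other indices and divide by $NW$:
\[
1/4\le Ce^{CK^2/\sqrt N}\big(2\epsilon^2+N^{-1/10}\big).
\]
Taking logarithms gives
\begin{align}
K^2/\sqrt N\ge c\min\{\ln(1/\epsilon),\ln N\}-C.\label{low}
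\end{align}

\subsection{Removal of The Additive Constant}
It remains to prove $K^2/\sqrt N\ge c$, since adding a suitable multiple of this inequality to \eqref{low} gives the theorem. We use a coherence argument of Donoho--Stark type~\cite{DS}. Van der Corput's estimate~\cite[Theorem 2.2]{GK} states that if $f$ is real and $C^2$ with $0<\lambda\le|f''|\le B\lambda$ on $[0,N]$, then
\begin{align}
\Big|\sum_{n=0}^{N-1}e^{jf(n)}\Big|\le C\big(BN\lambda^{1/2}+\lambda^{-1/2}\big).\label{vdc}
\end{align}
Consider the vectors $\bm a(2k/N,\infty)$ for integers $k$ with $|2k/N|\le0.99$. They form an orthonormal family of size $N'\in[0.98N,N]$. Multiplying their $n$th entries by $e^{-j\pi n^2/(2\mu)}$, with $\mu=\Lambda N^{3/2}$, gives a second orthonormal family. Fix the absolute constant $\Lambda$ large enough. By \eqref{tay} with $r=(1-s^2)\mu$, each member of the second family is then within $0.01$ of a steering vector satisfying A1. So for each of the $2N'$ vectors, the $K$ largest coefficients carry energy at least $1-0.51^2>0.73$.

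By \eqref{vdc}, inner products between the two families are at most $CN^{-1/4}$ in modulus. Let $n_i$ be the number of these vectors that keep index $i$, so that $\sum_in_i\le2NK$. The Gram matrix of those $n_i$ vectors has norm at most $1+CN^{-1/4}n_i$. This bounds the sum of their squared inner products with $\bm u_i$. Summing over $i$ gives
\[
1.4N\le0.73\cdot2N'\le N+CN^{3/4}K.
\]
Hence $K\ge cN^{1/4}$, as required.

\section{Proof of Theorem~\ref{t3}}\label{a6}
Put $\tau=N^{-3/5}$. If $\bm D$ is singular, take a unit vector $\bm u$ orthogonal to its range. By Proposition~\ref{p3}, some steering vector satisfying A1 has $|\bm u^H\bm a|>\tau\ge\epsilon$. This vector is an $L$-path channel with $\|\bm g\|_1=1$, so $K(\bm D,L,\epsilon)=\infty$.

Now let $\bm D$ be invertible, and let $\bm u_i^H$ be the $i$th row of $\bm D^{-1}$ scaled to unit norm. Draw $L$ independent steering vectors $\bm a^{(l)}$ from Proposition~\ref{p3}, and independent uniform signs $g_l\in\{\pm1\}$. Put $\bm h=\sum_lg_l\bm a^{(l)}$. If $\|\bm h-\bm D\bm\beta\|_2\le\epsilon L\le\tau$ and $\beta_i=0$, then $\bm u_i^H\bm D\bm\beta=0$, and so $|\bm u_i^H\bm h|\le\tau$. Therefore
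\[
K(\bm D,L,\epsilon)\ge\sum_{i=1}^N\Pr\big(|\bm u_i^H\bm h|>\tau\big).
\]
Let $\rho$ be the right side of \eqref{hit}, and fix $i$. With probability at least $1-(1-\rho)^L$, some $l$ has $|\bm u_i^H\bm a^{(l)}|>\tau$. Condition on the paths and on all signs except that of the first such $l$. Since $\max\{|z+z'|,|z-z'|\}\ge|z'|$, at least one value of the remaining sign gives $|\bm u_i^H\bm h|>\tau$. Thus
\[
K(\bm D,L,\epsilon)\ge\frac N2\big(1-e^{-L\rho}\big)\ge\frac N4\min\{1,L\rho\},
\]
which is the claimed bound.

\section{Proof of Theorem~\ref{t4}}\label{a7}
We use two standard results, identifying $\mathbb C$ with $\mathbb R^2$. First, a matrix with independent $\mathbb{CN}(0,1/T)$ entries and $T$ rows preserves squared norms within relative error $1/3$ on a fixed subspace of dimension $d$, except with probability at most $2e^{Cd-cT}$~\cite[Lemma 5.1]{BDDW}.

Second, suppose $\bm\Psi$ has the block RIP of order $2k$ with constant $1/3<\sqrt2-1$, and $\|\bm y'-\bm\Psi\bm\beta\|_2\le\eta'$. By~\cite[Theorem 2]{EM}, a minimizer $\hat{\bm\beta}$ of the mixed norm under this constraint satisfies
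\begin{align}
\|\hat{\bm\beta}-\bm\beta\|_2\le C\big(k^{-1/2}\|\bm\beta-\bm\beta'\|_{2,1}+\eta'\big)\label{em}
\end{align}
for every $\bm\beta'$ supported on at most $k$ blocks.

Take $k=L\varrho$. Since $\bm U$ is unitary, $\bm\Psi$ has independent $\mathbb{CN}(0,1/T)$ entries. There are at most $N^{2k}$ nonempty unions of at most $2k$ blocks, and $N^{2k}\le e^{2kp}$ because $p\ge\ln N$. Each union has dimension at most $2kp$. So the block RIP fails with probability at most $2e^{Ckp-cT}$. By \eqref{count}, $kp$ is at most a constant depending on $A$ times $LN^{1/4}\sqrt{\ln N}$. The hypothesis on $T$ therefore makes this probability at most $e^{-\kappa}$.

For $\bm\beta=\bm U^H\bm h$, Theorem~\ref{t1} gives $\bm\beta'$ supported on at most $k$ blocks with
\[
\|\bm\beta-\bm\beta'\|_{2,1}\le\sqrt N\,\|\bm\beta-\bm\beta'\|_2\le N^{-A}\|\bm g\|_1.
\]
Apply \eqref{em} to \eqref{prog} with $\bm y'=\sqrt{N/T}\,\bm y$ and $\eta'=\sqrt{N/T}\,\eta$. Since $\|\hat{\bm h}-\bm h\|_2=\|\hat{\bm\beta}-\bm\beta\|_2$, the theorem follows.

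\end{document}
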